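\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\numberwithin{thm}{section}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\taubar}{\overline{\tau}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\pair}[2]{\left\langle #1,#2\right\rangle}

\title{Bounds for the Bregman divergence\\ without convex conjugates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Sprung's form of the Xu--Roach inequalities,
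which compare the Bregman divergence of $\F=\frac1p\norm{\cdot}^p$, $p>1$, with
the moduli of smoothness and convexity of a Banach space. The divergence is the
sum of a radial and an angular term, both nonnegative. The upper bound, the
lower bound and their converses each follow from this splitting in a few lines.

\medskip\noindent
{\bf Keywords:} Bregman divergence, uniform smoothness, uniform convexity\\
{\bf MSC:} 46B20, 46N10, 47N10
\end{abstract}

\section{Introduction}

In optimization and inverse problems on a Banach space $\X$, errors are often
measured by the Bregman divergence
\[
  \Delta(y,x)=\tfrac1p\norm{y}^p-\tfrac1p\norm{x}^p-\pair{j_p(x)}{y-x},
\]
where $j_p$ is a duality mapping. To turn such error estimates into estimates
in norm, one has to compare $\Delta(y,x)$ with $\norm{y-x}$.

Xu and Roach \cite{XR} made this comparison in terms of the moduli of
smoothness and convexity of $\X$. The simplest earlier proof that we know is
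that of Sprung \cite[Theorem 4.1]{Sprung}. He obtains the upper bound and its
converse from a chain rule for moduli of functionals. For the lower bound he
applies the upper bound in $\X^*$ and returns to $\X$ in three steps: a
conjugation formula for these moduli, Lindenstrauss' duality formula, and a
convex minorant of the modulus of convexity. The converse of the lower bound
again passes through $\X^*$ and uses the duality between uniform convexity and
uniform smoothness.

Our proof needs none of these tools. For $\norm{x}=1$ we add and subtract
$\norm{y}$ and obtain
\[
  \Delta(y,x)=\Big[\tfrac1p(\norm{y}^p-1)-(\norm{y}-1)\Big]
  +\Big[\norm{y}-\pair{j_p(x)}{y}\Big].
\]
The first term compares the lengths of $y$ and $x$, the second compares their
directions, and both are nonnegative. If the lengths differ by more than half
of $\norm{y-x}$, the first term alone gives the lower bound. Otherwise the
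second term alone gives it. For the two converses we add the divergences at two
points, which produces the expressions that define the moduli.

The ingredients have precedents. In Hilbert spaces Kindermann
\cite{Kindermann} writes the divergence in terms of a length and an angle. The
upper estimate of the angular term is standard, see \cite[Lemma 3]{Ivanov} and
\cite[Proposition 3.5]{Sprung}, and our upper bound is Sprung's with the
splitting in place of the chain rule. Treating vectors of nearly equal length
separately is familiar from work on uniformly convex functions, for example
\cite{BGHV}. Our contribution is the short route from the splitting to the whole
theorem, above all to the lower bound and the converses. We use three classical
properties of the moduli and prove them as well, so that beyond calculus only
the Hahn--Banach theorem is assumed.

Section \ref{sec:tools} introduces the splitting and estimates the radial term.
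Section \ref{sec:moduli} treats the moduli and the angular term. In Section
\ref{sec:powers} we prove the theorem and the resulting bounds for arbitrary
$x,y\in\X$.

\section{Tools from convex analysis}\label{sec:tools}

Throughout, $\X$ is a real Banach space of dimension at least two, with dual
$\X^*$ and unit sphere $S_\X$. We fix $p>1$ and put $p'=p/(p-1)$ and
$\F=\frac1p\norm{\cdot}^p$. We let $j_p\colon\X\to\X^*$ be any selection of the
duality mapping, that is,
\[
  \pair{j_p(x)}{x}=\norm{x}^p,\qquad \norm{j_p(x)}=\norm{x}^{p-1},
\]
and $\Delta$ is the Bregman divergence defined above.

For $x\in S_\X$ and $\xi=j_p(x)$ the splitting reads
\begin{equation}\label{eq:split}
  \Delta(y,x)=g(\norm{y})+N_\xi(y),
\end{equation}
with the \emph{radial} and \emph{angular} terms
\[
  g(r)=\tfrac1p(r^p-1)-(r-1)\ge0,\qquad N_\xi(y)=\norm{y}-\pair{\xi}{y}\ge0 .
\]
There are constants $a_p,b_p>0$ such that
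\begin{equation}\label{eq:radial}
  a_pM^{p-2}(r-1)^2\le g(r)\le b_pM^{p-2}(r-1)^2,
  \qquad r\ge0,\quad M=\max\{1,r\}.
\end{equation}
Indeed, the quotient $g(r)/(M^{p-2}(r-1)^2)$ is continuous for $r\ne1$ and is
positive there by strict convexity of $r^p$. It tends to $(p-1)/2$ as $r\to1$
and to $1/p$ as $r\to\infty$.

\section{Moduli of smoothness and convexity}\label{sec:moduli}

\begin{defi}
For $\tau\ge0$ and $0\le\eps\le2$ the moduli of the space are
\begin{align*}
  \rho_\X(\tau)&=\sup\big\{\tfrac12(\norm{x+h}+\norm{x-h})-1:
     x\in S_\X,\ \norm{h}=\tau\big\},\\
  \delta_\X(\eps)&=\inf\big\{1-\tfrac12\norm{u+v}:
     u,v\in S_\X,\ \norm{u-v}=\eps\big\}.
\end{align*}
\emph{Uniform smoothness} means that $\rho_\X(\tau)/\tau\to0$ as $\tau\to0$, and
\emph{uniform convexity} means that $\delta_\X>0$ on $(0,2]$. Following
\cite{Sprung}, the moduli of $\F$ at $x$ with respect to $j_p(x)$ are
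\[
  \rho_{\F,x}(\tau)=\sup_{\norm{y-x}=\tau}\Delta(y,x),\qquad
  \delta_{\F,x}(\tau)=\inf_{\norm{y-x}=\tau}\Delta(y,x).
\]
\end{defi}

The triangle inequality gives $0\le\rho_\X(\tau)\le\tau$ and
$0\le\delta_\X(\eps)\le\eps/2$. As a supremum of convex functions $\rho_\X$ is
convex, and hence nondecreasing.

The statements of the next lemma are known. The first is due to Lindenstrauss
\cite{Lindenstrauss}, the second is a weak form of Nordlander's inequality
\cite{Nordlander}, and the third says that $\delta_\X(\eps)/\eps$ is
nondecreasing \cite{Figiel}. In the proof, maximizing a determinant is
Auerbach's device, and moving $u$ and $v$ towards their normalized sum is taken
from \cite[Section 1.e]{LT}.

\begin{lem}\label{lem:moduli}
Let $\tau\ge0$ and $0<\eps\le2$, and put $t=2\delta_\X(\eps)/\eps\in[0,1]$. Then
\begin{enumerate}
  \item $\rho_\X(\tau)\ge\sqrt{1+\tau^2}-1\ge\tau^2/(2+\tau)$;
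  \item $\delta_\X(\eps)\le\eps^2$;
  \item $\norm{u+v}+t\norm{u-v}\le2$ for all $u,v\in S_\X$ with
        $\norm{u-v}\ge\eps$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Claim} 1: In a two-dimensional subspace $E$ choose unit vectors $e_1,e_2$
of maximal determinant. In the coordinates of this basis we have
$\abs{\det(z,w)}\le\norm{z}\norm{w}$ on $E$. Hence
\[
  2\sqrt{1+\tau^2}=2\sqrt{\det(e_1\pm\tau e_2,\;e_2\mp\tau e_1)}
  \le\norm{e_1\pm\tau e_2}+\norm{e_2\mp\tau e_1}.
\]
Adding the two choices of sign gives $4\sqrt{1+\tau^2}\le4+4\rho_\X(\tau)$.

\emph{Claim} 2: In the same coordinates
$\max\{\abs{z_1},\abs{z_2}\}\le\norm{z}\le\abs{z_1}+\abs{z_2}$, so the ratio of
$\norm{z}$ to the Euclidean norm lies in $[1/\sqrt2,\sqrt2]$. Multiply the
Euclidean norm by the maximum of this ratio. The resulting Euclidean norm
satisfies $\norm{z}\le\abs{z}\le2\norm{z}$ on $E$, and $\abs{x}=\norm{x}=1$ for
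some $x\in E$. For $\xi=j_p(x)$ we have $\pair{\xi}{z}\le\abs{z}$, with equality
at $x$, so on $E$ the functional $\xi$ is the scalar product with $x$. Choose
$v\in S_\X\cap E$ with $\norm{x-v}=\eps$. Since $\abs{v}\ge1$,
\[
  2\delta_\X(\eps)\le2-\norm{x+v}\le1-\pair{\xi}{v}
  \le\tfrac12\abs{x-v}^2\le2\eps^2 .
\]

\emph{Claim} 3: Denote the left-hand side by $\Phi(u,v)$. This is a convex
function on $\X\times\X$. The case $v=-u$ follows from $t\le1$, so we may assume
that $u,v$ are linearly independent. With $w=(u+v)/\norm{u+v}$, the vectors
\[
  u_s=(1-s)w+su,\qquad v_s=(1-s)w+sv,\qquad 0\le s\le1,
\]
are nonzero and have norm at most one. By continuity, for some $s\in(0,1]$ their
normalizations $\hat u,\hat v$ have distance exactly $\eps$. Then
$\Phi(\hat u,\hat v)\le2$ by the definition of $t$, and $\Phi\le2$ at
$(\hat u,0)$, $(0,\hat v)$ and $(0,0)$ because $t\le1$. The pair $(u_s,v_s)$
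lies in the convex hull of these four points, so
\[
  2\ge\Phi(u_s,v_s)=2(1-s)+s\Phi(u,v).\qedhere
\]
\end{proof}

We can now estimate the angular term from both sides.

\begin{prop}\label{prop:angular}
Let $x\in S_\X$, $\xi=j_p(x)$, $y\in\X$, $r=\norm{y}$ and $\tau=\norm{y-x}$.
\begin{enumerate}
  \item We have $N_\xi(y)\le2\rho_\X(\tau)$.
  \item If $\abs{r-1}\le\tau/2$ and $0<\eps\le\min\{2,\tau/2\}$, then
        $N_\xi(y)\ge\tau\,\delta_\X(\eps)/\eps$.
\end{enumerate}
\end{prop}

\begin{proof}
For the first claim take $h=y-x$ in the identity
\begin{equation}\label{eq:sym}
  N_\xi(x+h)+N_\xi(x-h)=\norm{x+h}+\norm{x-h}-2
\end{equation}
and use $N_\xi\ge0$. In the second claim the hypothesis excludes $y=0$, so we
can put $u=y/r$. By the triangle inequality, both $\norm{u-x}$ and
$r\norm{u-x}=\norm{y-rx}$ are at least $\tau-\abs{r-1}\ge\tau/2\ge\eps$. Hence
Lemma \ref{lem:moduli}(3) gives
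\[
  N_\xi(y)=r\big(2-\pair{\xi}{u+x}\big)\ge r\big(2-\norm{u+x}\big)
  \ge\frac{2\delta_\X(\eps)}{\eps}\,r\norm{u-x}
  \ge\frac{\delta_\X(\eps)}{\eps}\,\tau.\qedhere
\]
\end{proof}

\section{Application to norm powers}\label{sec:powers}

The following is \cite[Theorem 4.1]{Sprung}, with stronger conclusions in the
last three claims. A misprinted factor in the second claim of \cite{Sprung} is
discussed in Remark \ref{rem:factor}.

\begin{thm}\label{thm:main}
Let $p>1$ and $\F=\frac1p\norm{\cdot}^p$. The constants below do not depend on
$\X$ or on the selection $j_p$.
\begin{enumerate}
  \item For each $\taubar>0$ there is $C_{\taubar,p}>0$ with
  \[
    \rho_{\F,x}(\tau)\le C_{\taubar,p}\,\rho_\X(\tau),
    \qquad x\in S_\X,\quad 0\le\tau\le\taubar .
  \]
  \item Suppose that $\rho_{\F,x}(\tau)\le\phi(\tau)$ for all $x\in S_\X$ and
  $0\le\tau\le\taubar$. Then $\rho_\X(\tau)\le\phi(\tau)$ for these $\tau$. In
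  particular, $\X$ is uniformly smooth if $\phi(\tau)/\tau\to0$ as $\tau\to0$.
  \item There is $A_p>0$ such that, for every $C\ge A_p$,
  \begin{equation}\label{eq:lower}
    \delta_{\F,x}(\tau)\ge C\,\delta_\X(\tau/C)
  \end{equation}
  for all $x\in S_\X$ and $0\le\tau\le2C$. In particular, the constants in Claim
  1 can be chosen so that \eqref{eq:lower} holds with $C=C_{\taubar,p'}$ for
  $\tau\le C_{\taubar,p'}\,\rho_{\X^*}(\taubar)/\taubar$. Here
  $\rho_{\X^*}(\taubar)/\taubar>0$.
  \item Suppose that $\delta_{\F,x}(\tau)\ge\phi(\tau)>0$ for all $x\in S_\X$
  and $0<\tau\le\taubar$. Then $\X$ is uniformly convex, and
  \[
    \delta_\X(\eps)\ge\tfrac12\,\phi\big(\min\{\eps/2,\taubar\}\big),
    \qquad 0<\eps\le2 .
  \]
\end{enumerate}
\end{thm}

\begin{proof}
For $x\in S_\X$ and $y\in\X$ we write $\xi=j_p(x)$, $r=\norm{y}$,
$M=\max\{1,r\}$ and $\tau=\norm{y-x}$. Then $\abs{r-1}\le\tau$ and
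$1\le M\le1+\tau$. The case $\tau=0$ is trivial.

\emph{Claim} 1: By \eqref{eq:split}, \eqref{eq:radial}, Proposition
\ref{prop:angular}(1) and Lemma \ref{lem:moduli}(1),
\[
  \Delta(y,x)\le2\rho_\X(\tau)+b_pM^{p-2}\tau^2
  \le\big(2+b_p(2+\taubar)^p\big)\rho_\X(\tau).
\]

\emph{Claim} 2: Let $\norm{h}=\tau\le\taubar$. From \eqref{eq:sym} and $g\ge0$
we get
\[
  \norm{x+h}+\norm{x-h}-2\le\Delta(x+h,x)+\Delta(x-h,x)\le2\phi(\tau).
\]

\emph{Claim} 3: Let $C\ge2$ and $\tau\le2C$. If $\abs{r-1}\le\tau/2$, then
Proposition \ref{prop:angular}(2) with $\eps=\tau/C$ gives
\[
  \Delta(y,x)\ge N_\xi(y)\ge C\,\delta_\X(\tau/C).
\]
Otherwise \eqref{eq:radial}, $1\le M\le3C$ and Lemma \ref{lem:moduli}(2) give
\[
  \Delta(y,x)\ge g(r)\ge\frac{a_p}{4}\min\{1,(3C)^{p-2}\}\,\tau^2
  \ge\frac{\tau^2}{C}\ge C\,\delta_\X(\tau/C),
\]
provided that $a_p\min\{C,3^{p-2}C^{p-1}\}\ge4$. Since $p>1$, there is
$A_p\ge2$ such that this holds for all $C\ge A_p$. For the last assertion take
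\[
  C_{\taubar,p}=\max\big\{A_{p'},\;2+b_p(2+\taubar)^p\big\}
\]
in Claim 1. Then $C_{\taubar,p'}\ge A_p$. Moreover
$\rho_{\X^*}(\taubar)/\taubar\le1$, and this quotient is positive by Lemma
\ref{lem:moduli}(1).

\emph{Claim} 4: Let $u,v\in S_\X$ with $\norm{u-v}=\eps$, and choose
$x\in S_\X$ with $u+v=\norm{u+v}\,x$. As $g(1)=0$, \eqref{eq:split} gives
\[
  \Delta(u,x)+\Delta(v,x)=2-\norm{u+v}.
\]
One of the two points, say $u$, has distance at least $\eps/2$ from $x$. So the
segment $[x,u]$ contains a point $y$ at distance $\tau=\min\{\eps/2,\taubar\}$
from $x$. The function $\Delta(\cdot,x)$ is convex, nonnegative and zero at $x$.
Therefore
\[
  \phi(\tau)\le\Delta(y,x)\le\Delta(u,x)\le2-\norm{u+v}.\qedhere
\]
\end{proof}

The next two remarks compare constants with \cite{Sprung}. No proof in this
paper depends on them.

\begin{rem}\label{rem:factor}
In \cite{Sprung} the conclusion of Claim 2 is printed as
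$\rho_\X(\tau)\le\kappa\phi(\tau)+C_{\taubar}\tau^2$ with $\kappa=p^{1/p-1}<1$,
whereas the proof given there yields $\kappa=1$. In fact no $\kappa<1$ is
possible, whatever $p$ is. To see this, let $\X=\R^2$ with the $\ell^q$-norm,
$1<q<2$. The derivative of $\abs{t}^q/q$ is H\"older continuous with exponent
$q-1$ and constant $2^{2-q}$. Integrating in each coordinate and using
\eqref{eq:split} for the exponent $q$, we find $N_\xi(y)\le2^{2-q}\tau^q/q$. By
\eqref{eq:radial} we may thus take $\phi(\tau)=2^{2-q}\tau^q/q+O(\tau^2)$. The
coordinate vectors show that
$\rho_\X(\tau)\ge(1+\tau^q)^{1/q}-1\sim\tau^q/q$ as $\tau\to0$. Hence
$\kappa\ge2^{q-2}$, and $q\to2$ gives $\kappa\ge1$.
\end{rem}

\begin{rem}\label{rem:constants}
The small constants of \cite[Remark 4.2]{Sprung} can also be recovered. If in
the proof of Claim 1 we use $g(r)\sim\frac{p-1}2(r-1)^2$ as $r\to1$, we get a
constant that tends to $1+p$ as $\taubar\to0$. In a space with
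$\tau^2=o(\rho_\X(\tau))$ we get one that tends to $2$.

Furthermore, \emph{any} constant $C$ that is valid in Claim 1 for $\X^*$, $p'$
and $\taubar$ is valid in \eqref{eq:lower} for
$0<\tau\le C\rho_{\X^*}(\taubar)/\taubar$. Here we use Sprung's idea, for which a
single test functional suffices. Put $\eps=\tau/C$ and
$t=2\delta_\X(\eps)/\eps$. For $\zeta,\eta\in S_{\X^*}$ and $u,v\in S_\X$,
\[
  \pair{\zeta+t\eta}{u}+\pair{\zeta-t\eta}{v}\le\norm{u+v}+t\norm{u-v}\le2+t\eps,
\]
by Lemma \ref{lem:moduli}(3) if $\norm{u-v}\ge\eps$ and trivially otherwise. So
$\rho_{\X^*}(t)\le t\eps/2$. This forces $t\le\taubar$, because $\rho_{\X^*}$ is
convex, vanishes at $0$ and satisfies $\rho_{\X^*}(\taubar)\ge\taubar\eps$. Now
choose $\eta\in S_{\X^*}$ with $\pair{\eta}{y-x}=\tau$. Young's inequality and
Claim 1 at the point $\xi$, with $x$ as its norming functional, give
\[
  \Delta(y,x)\ge t\pair{\eta}{y}-\tfrac1{p'}\big(\norm{\xi+t\eta}^{p'}-1\big)
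  \ge t\tau-C\rho_{\X^*}(t)\ge\tfrac12t\tau=C\,\delta_\X(\tau/C).
\]
\end{rem}

Neither \eqref{eq:radial} nor Proposition \ref{prop:angular} requires $y$ to be
close to $x$. The same argument therefore gives bounds on the whole space.

\begin{cor}
There are $C_1,C_2>0$, depending only on $p$, such that for all $x,y\in\X$ with
$M=\max\{\norm{x},\norm{y}\}>0$,
\[
  C_2M^p\,\delta_\X\left(\frac{\norm{x-y}}{2M}\right)\le\Delta(y,x)
  \le C_1M^p\,\rho_\X\left(\frac{2\norm{x-y}}{M}\right).
\]
With doubled constants the same bounds hold for $\pair{j_p(x)-j_p(y)}{x-y}$.
\end{cor}

\begin{proof}
If $x=0$, then $\Delta(y,x)=M^p/p$ and $\delta_\X(1/2)\le1\le\rho_\X(2)$.
Otherwise we may assume by homogeneity that $\norm{x}=1$, and also that
$y\ne x$. We keep the notation of the previous proof and put
$\sigma=\tau/M\le2$.

By \eqref{eq:radial} and Lemma \ref{lem:moduli}(1) we have
$g(r)\le b_pM^p\sigma^2\le2b_pM^p\rho_\X(2\sigma)$. Since
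$\norm{y-Mx}\le2\tau$, Proposition \ref{prop:angular}(1) gives
$N_\xi(y)=MN_\xi(y/M)\le2M^p\rho_\X(2\sigma)$. The sum of these estimates is the
upper bound.

For the lower bound put $\eps=\sigma/2$. If $\abs{r-1}>\tau/2$, then
$g(r)\ge a_pM^p\eps^2\ge a_pM^p\delta_\X(\eps)$. Otherwise
$r-1\le\tau/2\le(r+1)/2$, so $M\le3$, and Proposition \ref{prop:angular}(2) gives
$N_\xi(y)\ge2M\delta_\X(\eps)\ge2\cdot3^{1-p}M^p\delta_\X(\eps)$.

Finally, $\pair{j_p(x)-j_p(y)}{x-y}=\Delta(y,x)+\Delta(x,y)$.
\end{proof}

As $\delta_\X$ is nondecreasing, this contains the bounds of
\cite[Corollary 4.5]{Sprung}, where the lower one has $3M$ in place of $2M$. The
estimates of power type stated there follow by inserting the power bound for
$\rho_\X$ or $\delta_\X$, since $\norm{x}\le M\le(1+\taubar)\norm{x}$ whenever
$\norm{x-y}\le\taubar\norm{x}$.

\end{document}
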